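\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,fullpage,natbib}
\newtheorem{thm}{Theorem}
\newcommand{\row}{{\rm r}}
\newcommand{\col}{{\rm c}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Short proofs for the likelihood ratio test of nodal dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dependence among the rows and columns of a square data matrix can be tested from one observation with the likelihood ratio test of Volfovsky and Hoff. The theory of the test has two parts: the matrix normal likelihood has an explicit maximum, and its maximizer under the null hypothesis is unique. The second part is the harder one, and was originally argued with a Hessian calculation and the mountain pass theorem. We prove it by completing a square. One identity gives both existence and uniqueness, with no derivatives, profile likelihood, identifiability constraint or compactness argument. The original full rank hypothesis does not quite imply uniqueness, and the same proof leads to the exact condition. We also shorten the proofs of the likelihood bound and of its extension to heteroscedastic replications.

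\medskip\noindent
KEY WORDS: Matrix normal; Maximum likelihood; Matrix scaling; Parallelogram law
\end{abstract}

\section{Introduction}

Directed relations among $m$ objects can be recorded in an $m\times m$ matrix $Y=(y_{ij})$. Before fitting a model in which some objects behave alike, one would like evidence that the rows or the columns of $Y$ are correlated. \citet{vh} posed this question in the matrix normal model $N_{m\times m}(0,\Sigma_\row,\Sigma_\col)$, under which ${\rm vec}(Y)$ is normal with mean zero and covariance $\Sigma_\col\otimes\Sigma_\row$. Let $\Theta$ be the set of pairs of positive definite $m\times m$ matrices and $\Theta_0$ the subset of diagonal pairs. The hypotheses are
\[
H_0:(\Sigma_\row,\Sigma_\col)\in\Theta_0
\quad\text{versus}\quad
H_1:(\Sigma_\row,\Sigma_\col)\in\Theta\setminus\Theta_0 .
\]
Their main result, stated as their Theorems 1 and 2, describes the two maximizations in the likelihood ratio. The first theorem gives the maximum over $\Theta$, and the second asserts that the maximum likelihood estimate (MLE) over $\Theta_0$ is unique.

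Nearly all of the work lies in the second theorem. The original argument computes the Hessian, checks its leading minors at the critical points, and excludes a second minimum by the mountain pass theorem. \citet[Section 3]{ros} gave another proof for data without zero entries. For existence they profile out one factor, fix the scale of the other, and reduce to a compact set with Minkowski's determinant theorem. For uniqueness they apply a separate theorem on sign patterns to the likelihood equations.

The same problem has a longer history as matrix scaling. The null likelihood equations ask for row and column multipliers that make $(y_{ij}^2)$ doubly stochastic. These were shown to exist, uniquely up to scale, by \citet{sink} for positive matrices and by \citet{bps} and \citet{sk} for fully indecomposable ones. The shortest proofs we know minimize a potential function \citep{mo,djok}; see \citet[Section 3.2]{idel} for a review and \citet[Theorem 2.3]{chang} for a recent version of the existence argument. In this approach one removes the scale invariance and shows that the potential diverges at the boundary, so that compactness provides a minimizer. Uniqueness is then a separate step.

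In this article we replace these steps with one identity. In terms of the reciprocal standard deviations of the entries, the null log likelihood obeys a parallelogram law, with the geometric mean as midpoint. It follows at once that two MLEs coincide and that minimizing sequences are Cauchy. This device is borrowed from the projection theorem in Hilbert space, and \citet{csis} used a version of it for entropy minimization, which is dual to matrix scaling. The identity is an exact form of the known convexity of the problem in logarithmic coordinates \citep[see][for the Kronecker model]{wiesel}. We have not seen it used to prove the scaling theorem. Our contribution is this proof, not the scaling theorem itself.

In the next section we prove both theorems and show that the test is exact. Section 3 treats missing diagonals and repeated observations, and Section 4 compares the proofs with earlier ones.

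\section{Likelihood ratio test}

Up to an additive constant, minus twice the log likelihood is
\begin{equation}\label{eq:l}
l(\Sigma_\row,\Sigma_\col;Y)=\tr(\Sigma_\row^{-1}Y\Sigma_\col^{-1}Y^t)+m\log|\Sigma_\row|+m\log|\Sigma_\col| .
\end{equation}
We minimize this function first over $\Theta$ and then over $\Theta_0$.

\subsection{Maximum likelihood estimates}

The unrestricted minimum can be found without locating critical points, because the excess of $l$ over its minimum is a multiple of a Kullback--Leibler divergence. This is a classical way to prove determinant inequalities \citep[see][]{ct}.

\begin{thm}\label{thm:full}
Let $Y$ have full rank. Then, throughout $\Theta$,
\[
l(\Sigma_\row,\Sigma_\col;Y)\ge m^2+m\log|YY^t/m| .
\]
Equality holds if and only if $\Sigma_\row=Y\Sigma_\col^{-1}Y^t/m$, that is, $\Sigma_\col=Y^t\Sigma_\row^{-1}Y/m$.
\end{thm}

\begin{proof}
The matrix $S=Y\Sigma_\col^{-1}Y^t/m$ is positive definite, and $|YY^t/m|=|S||\Sigma_\col|$. Let $f$ and $g$ be the $N_m(0,S)$ and $N_m(0,\Sigma_\row)$ densities. Using $\int xx^tf(x)\,dx=S$ and then $\log t\le t-1$ with $t=g/f$,
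\begin{align*}
l-m^2-m\log|YY^t/m|
&=m\left\{\tr(\Sigma_\row^{-1}S)-m+\log|\Sigma_\row|-\log|S|\right\}\\
&=2m\int f\log(f/g)\ \ge\ 2m\int(f-g)=0 .
\end{align*}
Equality holds exactly when $f=g$, that is, when $\Sigma_\row=S$. Solving this equation for $\Sigma_\col$ gives the second form.
\end{proof}

Theorem 2 of \citet{vh} asserts that the null MLE is unique whenever $Y$ has full rank. This needs a small correction. If $Y=I$ and $m\ge2$, then by Theorem \ref{thm:full} the pair $(D,D^{-1}/m)$ is an MLE for every positive diagonal $D$, and the Kronecker product varies with $D$. The original argument uses the further assumption that no entry of $Y$ is zero, which holds with probability one. Part (b) below is the theorem under that assumption. Parts (a) and (c) settle it for all full rank matrices. We call $Y$ \emph{fully indecomposable} if it has no $k\times(m-k)$ submatrix of zeros with $0<k<m$.

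\begin{thm}\label{thm:null}
Let $Y$ have full rank.
\begin{enumerate}
\item[(a)] Any two MLEs under $H_0$ assign the same variance to each nonzero entry of $Y$.
\item[(b)] If $Y$ has no zero entries, the MLE $\hat D_\col\otimes\hat D_\row$ under $H_0$ exists and is unique. Its factors are determined up to the change $(\hat D_\row,\hat D_\col)\mapsto(c\hat D_\row,\hat D_\col/c)$ with $c>0$.
\item[(c)] In general, the conclusion of (b) holds if and only if $Y$ is fully indecomposable.
\end{enumerate}
\end{thm}

\begin{proof}[Proof of (a) and (b)]
Identify $D_\col\otimes D_\row$ with the matrix $U$ of reciprocal standard deviations, $u_{ij}=(D_{\row,ii}D_{\col,jj})^{-1/2}$. Then $U$ ranges over the set $\mathcal U$ of rank one matrices with positive entries, and
\begin{equation}\label{eq:lU}
l(U)=\sum_{i,j}\left(y_{ij}^2u_{ij}^2-2\log u_{ij}\right).
\end{equation}
By Theorem \ref{thm:full}, $l_0=\inf_{\mathcal U}l$ is finite. If $U,V\in\mathcal U$, then $W=(\sqrt{u_{ij}v_{ij}})$ is also in $\mathcal U$. The logarithms cancel in $l(U)+l(V)-2l(W)$, leaving
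\begin{equation}\label{eq:par}
\sum_{i,j}y_{ij}^2(u_{ij}-v_{ij})^2\ =\ l(U)+l(V)-2l(W)\ \le\ l(U)+l(V)-2l_0 .
\end{equation}

If $U$ and $V$ are MLEs, the right side is zero. This proves (a) and the uniqueness of $U$ in (b). A rank one matrix determines its two factors up to reciprocal scalars, which gives the claim about $\hat D_\row$ and $\hat D_\col$.

For existence in (b), take $U^{(n)}\in\mathcal U$ with $l(U^{(n)})\to l_0$. By \eqref{eq:par} this sequence is Cauchy, so it has a limit $\hat U$ of rank at most one. No entry of $\hat U$ is zero, since \eqref{eq:lU} would then give $l(U^{(n)})\to\infty$. Hence $\hat U\in\mathcal U$ and $l(\hat U)=l_0$.
\end{proof}

Part (c) adds only some bookkeeping about the zeros of $Y$, and is proved in the Appendix. There we also check that every solution of the null likelihood equations is an MLE, so that uniqueness extends to these solutions.

\subsection{Test statistic and null distribution}

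For $Y$ of full rank, Theorem \ref{thm:full} shows that the likelihood ratio statistic
\[
T(Y)=\inf_{\Theta_0}l-\inf_{\Theta}l=l_0-m^2-m\log|YY^t/m|
\]
is finite. If $A$ and $B$ are positive diagonal matrices, then \eqref{eq:l} gives
\[
l(A\Sigma_\row A,B\Sigma_\col B;AYB)=l(\Sigma_\row,\Sigma_\col;Y)+2m\log|AB| .
\]
This change of parameters maps each of $\Theta_0$ and $\Theta$ onto itself. Both infima therefore shift by the same amount, and $T(AYB)=T(Y)$. Under $H_0$ we have $Y=D_\row^{1/2}ZD_\col^{1/2}$, where $Z$ has independent standard normal entries. Thus $T(Y)=T(Z)$ has the same distribution throughout $H_0$, and its quantiles give an exact test.

\section{Extensions}

\paragraph{Missing diagonal:}
When self-relations are undefined, \citet{vh} set the diagonal of $Y$ to zero and again appeal to uniqueness of the null MLE. Such data have zero entries, so part (c) of Theorem \ref{thm:null} is needed. Let $m\ge2$. The determinant is a polynomial in the off-diagonal entries that is nonzero at a cyclic permutation matrix, so the data have full rank almost surely. The off-diagonal entries are almost surely nonzero, so the only zero submatrices are $1\times1$. The null MLE therefore exists and is unique almost surely when $m\ge3$, but not when $m=2$. Diagonal rescaling preserves the zero diagonal, so the argument of Section 2.2 applies with the diagonal of $Z$ set to zero.

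\paragraph{Repeated observations:}
The third theorem of \citet{vh} states that the likelihood of heteroscedastic replications is bounded. It was originally argued from the boundary behavior of a profile likelihood, but it suffices to bound each observation separately.

\begin{thm}
Let $p\ge1$, and let $Y_i\sim N_{m\times m}(0,d_i\Sigma_\row,\Sigma_\col)$ independently for $i=1,\dots,p$. With probability one, the likelihood is bounded over all $(\Sigma_\row,\Sigma_\col)\in\Theta$ and $d_1,\dots,d_p>0$.
\end{thm}

\begin{proof}
Each $Y_i$ has full rank almost surely, and then Theorem \ref{thm:full} gives
\[
\sum_{i=1}^p l(d_i\Sigma_\row,\Sigma_\col;Y_i)\ \ge\ pm^2+m\sum_{i=1}^p\log|Y_iY_i^t/m| .\qedhere
\]
\end{proof}

\section{Discussion}

The main simplification is in Theorem \ref{thm:null}. Working with the matrix $U$ in place of its two factors removes the scale ambiguity, so nothing has to be normalized or profiled out. The square in \eqref{eq:par} then gives uniqueness, for which earlier proofs use a Hessian or the likelihood equations. It also gives existence, for which they use coercivity and compactness or a fixed point theorem. In addition the argument is quantitative: taking $V=\hat U$ in \eqref{eq:par} shows that $\sum y_{ij}^2(u_{ij}-\hat u_{ij})^2\le l(U)-l(\hat U)$ for every $U\in\mathcal U$.

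For Theorem \ref{thm:full} we claim a shorter derivation but no new idea. Our proof omits the critical points, eigenvalues and arithmetic--geometric mean inequality of the original. \citet[Lemma 2.3 and Proposition 4.2]{dkh} also reach the result quickly, by citing the known form of the normal covariance MLE and observing that the profile likelihood is constant. There is little left to remove, since the case $\Sigma_\row=\Sigma_\col=I$ is already the classical inequality $\log|M|\le\tr M-m$ for positive definite $M$.

\appendix
\section{Proofs}

\begin{proof}[Proof of Theorem \ref{thm:null}(c)]
Suppose that $Y$ is fully indecomposable. Some term in the expansion of its determinant is nonzero, so after permuting columns we may assume that $y_{jj}\ne0$ for all $j$. Take any sequence in $\mathcal U$ with $l(U^{(n)})\to l_0$. By \eqref{eq:par}, $u^{(n)}_{ij}$ converges whenever $y_{ij}\ne0$, and in particular on the diagonal. The diagonal limits are positive, because every $U\in\mathcal U$ satisfies
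\[
l(U)\ge-2\sum_{i,j}\log u_{ij}=-2m\sum_j\log u_{jj}.
\]
Fix a row $i$, and let $J$ be the set of $j$ for which $u^{(n)}_{ij}$ has a finite limit. Then $i\in J$. If $j\in J$ and $y_{jk}\ne0$, the rank one relation
\[
u^{(n)}_{ik}=u^{(n)}_{ij}\,u^{(n)}_{jk}\big/u^{(n)}_{jj}
\]
shows that $k\in J$. So $Y$ vanishes on $J\times J^c$, and full indecomposability forces $J^c$ to be empty. Thus every minimizing sequence converges, and its limit is an MLE as in part (b). If $U$ and $V$ are MLEs, then $U,V,U,V,\dots$ is a minimizing sequence, so $U=V$. The claim about the factors follows as before.

Conversely, suppose that $Y$ vanishes on $K\times J$, where $K$ has $k$ elements, $J$ has $m-k$ elements and $0<k<m$. Given $U\in\mathcal U$, double the rows in $K$ and halve the columns outside $J$. The result is a different element of $\mathcal U$, in which the entries on $K\times J$ are doubled, those on $K^c\times J^c$ are halved, and the rest are unchanged. Both blocks have $k(m-k)$ entries, so the sum of logarithms in \eqref{eq:lU} stays the same. The sum of squares does not increase, because $Y$ vanishes on the doubled block. Hence no $U$ is a unique minimizer.
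\end{proof}

\paragraph{Solutions of the likelihood equations:}
The following standard check is not needed for Theorems 1--3. The null likelihood equations at $\hat U\in\mathcal U$ say that all row and column sums of $q_{ij}=y_{ij}^2\hat u_{ij}^2$ equal $m$. Given $U\in\mathcal U$, put $t_{ij}=(u_{ij}/\hat u_{ij})^2$. Since $\log t_{ij}$ has the form $a_i+b_j$, we have $\sum q_{ij}\log t_{ij}=\sum\log t_{ij}$. Therefore
\[
l(U)-l(\hat U)=\sum_{i,j}q_{ij}(t_{ij}-1-\log t_{ij})\ge0,
\]
and $\hat U$ is an MLE.

\end{document}
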